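\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dm}{\mathrm{DM}}
\newcommand{\va}{\mathrm{VA}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\pida}{\mathrm{PIDUA}}
\newcommand{\ber}{\mathrm{Ber}}
\newcommand{\Inst}{\mathcal{I}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{informalA}{Worst-case competitive ratios}
\newtheorem*{informalB}{Non-identical delays}

\title{\textbf{A Short Proof of the Prophet Inequalities\\ with Delayed and Uncertain Acceptance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \textit{prophet inequality with delayed and uncertain acceptance}, a selected option may be refused, and the search is frozen for a random delay of mean $d$ until the answer arrives. Martinez, Garrido-Lucero, Grandi, and P\'erez-Salazar proved that an online decision-maker secures half the value of an agent who knows all values in advance, that both agents secure a $1/(d+2)$ fraction of the prophet's value, and that these constants are tight for every delay distribution.

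We give a short, self-contained proof of their theorem. One backward induction replaces their reduction to long-shot instances, and a hard instance built from the tail of the delay replaces their use of renewal theory.

The same proof gives the exact worst-case ratio against the prophet for $n$ options and delay $D$, namely $1/\E[\min(D+2,n)]$, and it extends to delays that are not identically distributed.
\medskip

\noindent{\small\textbf{Keywords}. Prophet Inequalities $\cdot$ Uncertain Acceptance $\cdot$ Random Delay $\cdot$ Backward Induction.}
\end{abstract}

\section{Introduction}

Picture a firm that interviews candidates, one per day, for a single position. After each interview it may make an offer. The candidate takes some days to reply and may well decline, and the candidates who come by in the meantime are lost. An offer can therefore cost the firm several opportunities and bring nothing in return.

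When every offer is accepted, this is the classical \textit{prophet inequality} of Krengel and Sucheston~\cite{KS}: if the values are independent and non-negative, the firm can earn half of their expected maximum. Martinez, Garrido-Lucero, Grandi, and P\'erez-Salazar~\cite{MGGP} added refusals and waiting times, obtaining the \textit{prophet inequality with delayed and uncertain acceptance} ($\pida$). They compare three agents. The \textit{decision-maker} ($\dm$) discovers the values one at a time. The \textit{value-aware decision-maker} ($\va$) knows all of them from the start, but cannot foresee the replies. The \textit{prophet} knows everything.

Their main theorem determines the worst-case ratio between each pair of agents. The constants are simple, while two parts of the proof are considerably longer than in the classical case. This raises the question addressed here: \textit{Can the three ratios be read directly from the decision-maker's dynamic program?}

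\subsection{Contributions and Techniques}

We show that they can, by giving a new proof of the full statement of~\cite[Theorem~1]{MGGP}.

\begin{informalA}[Theorem~\ref{thm:main}]
For every delay distribution of mean $d$, the worst-case ratio of either decision-maker to the prophet is $1/(d+2)$, and that of the $\dm$ to the $\va$ is $1/2$.
\end{informalA}

The proof has three steps, of which the first two below carry most of the simplification.
\begin{itemize}[leftmargin=*]
\item \textit{The $\dm$ against the $\va$.} In~\cite{MGGP}, the values are replaced one by one with shifted long shots. Justifying each replacement requires a description of the $\va$'s policies, a convexity argument, and a passage to the limit, after which the resulting instance is analyzed separately. We keep the instance as it is and compare the two dynamic programs on each realization, by a single induction.
\item \textit{Tightness of $1/(d+2)$.} In~\cite{MGGP}, the value of the hard instance is shown to converge to a renewal function, which is then estimated by the elementary renewal theorem. We also use one safe option followed by unlikely ones, but we make the value of each unlikely option proportional to the probability that its delay outlasts the horizon. Both decision-makers then earn exactly $1$, and there is nothing to estimate.
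\item \textit{The guarantee $1/(d+2)$.} Here the argument of~\cite{MGGP} is already short, and we follow it. We replace its double sum by a telescoping one and lower its threshold, which makes the bound exact for every number of options.
\end{itemize}

The same arguments settle a case left open in~\cite{MGGP}. This extension is not needed for the main theorem.

\begin{informalB}[Theorem~\ref{thm:hetero}]
If each option has its own delay distribution, the worst-case ratio of either decision-maker to the prophet is an explicit function of the tails of the delays. The ratio of the $\dm$ to the $\va$ remains $1/2$.
\end{informalB}

\subsection{Related Literature}

\noindent\textbf{Prophet inequalities.} The classical factor $1/2$ is due to Krengel, Sucheston, and Garling; see~\cite{KS,HK}. Hill and Kertz~\cite{HK} proved it by transforming the instance into one with a long shot, a method that~\cite{MGGP} adapts to the $\va$. Samuel-Cahn~\cite{SC} bounded the maximum by a threshold plus the sum of the excesses over it. That device underlies both~\cite[Proposition~1]{MGGP} and our Proposition~\ref{prop:prophet}.
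\smallskip

\noindent\textbf{Uncertain and delayed acceptance.} Refusals were studied in the secretary problem by Smith~\cite{Smith}, and later by Perez-Salazar, Singh, and Toriello~\cite{PST}. Assaf, Goldstein, and Samuel-Cahn~\cite{AGS} proved prophet inequalities for noisy observations, with a benchmark analogous to the $\va$. The model we study and the three constants come from~\cite{MGGP}, which contains the only earlier proof of the theorem that we know of.
\smallskip

\noindent\textbf{Pathwise bounds.} Using the online value function to bound a better-informed agent on each realization is the idea behind duality for optimal stopping (Davis and Karatzas~\cite{DK}) and information relaxations (Brown, Smith, and Sun~\cite{BSS}). Proposition~\ref{prop:va} is in this spirit, though it uses no result from that theory. When acceptance is certain, its key inequality becomes the familiar bound $\max_i X_i\le V_1+\sum_i(X_i-V_{i+1})^+$, in the notation below.

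\section{Model}\label{sec:model}

We recall the setting of~\cite{MGGP}. We write $\mathbb N=\{0,1,2,\dots\}$, $[n]=\{1,\dots,n\}$, and $a^+=\max(a,0)$.

\begin{definition}
A \textbf{$\pida$ instance} $\Inst$ has $n$ options. Option $i$ has an integrable value $X_i\ge0$, an acceptance indicator $A_i\sim\ber(p_i)$, and a delay $D_i\in\mathbb N$. These $3n$ variables are independent and their laws are known. Every $D_i$ is distributed as a variable $D$ with finite mean $d$.
\end{definition}

An agent who passes on option $i$ moves to option $i+1$. An agent who selects it collects $X_i$ and stops if $A_i=1$, and moves to option $i+D_i+1$ if $A_i=0$. Moving beyond option $n$ ends the game with payoff $0$.
\medskip

\noindent\textbf{Decision-Maker.} The $\dm$ sees $X_i$ on reaching option $i$, and decides without knowing $A_i$ or $D_i$. Her optimal value from option $i$ onward is a number $V_i$, where $V_i=0$ for $i>n$ and, for $i\in[n]$,
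\begin{equation}\label{eq:V}
V_i=\E\bigl[\max(V_{i+1},S_i)\bigr],\qquad S_i:=p_iX_i+(1-p_i)Z_i,\qquad Z_i:=\E[V_{i+D+1}].
\end{equation}
Thus $Z_i$ is the expected value left after a refusal, and $S_i$ is the value of selecting option $i$ once $X_i$ is seen. We set $\dm(\Inst):=V_1$. Since $V_1\ge V_2\ge\dots\ge0$, we have
\begin{equation}\label{eq:mono}
0\le Z_i\le V_{i+1}\qquad\text{and}\qquad Z_i\le Z_1.
\end{equation}

\noindent\textbf{Value-Aware Decision-Maker.} The $\va$ plays the same game knowing $X_1,\dots,X_n$. Her optimal value from option $i$ onward is a function $W_i$ of these values, where $W_i=0$ for $i>n$ and, for $i\in[n]$,
\begin{equation}\label{eq:W}
W_i=\max\Bigl(W_{i+1},\ p_iX_i+(1-p_i)\sum_{k\ge0}\Prob(D=k)\,W_{i+k+1}\Bigr).
\end{equation}
We set $\va(\Inst):=\E[W_1]$. If the values are deterministic, then \eqref{eq:V} and \eqref{eq:W} coincide and $\va(\Inst)=\dm(\Inst)$.
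\medskip

\noindent\textbf{Prophet.} The prophet sees every realization and earns $\opt(\Inst):=\E[\max_{i\in[n]}A_iX_i]$.
\medskip

Each agent can imitate the previous one, so $\dm(\Inst)\le\va(\Inst)\le\opt(\Inst)$. We leave aside the trivial case where $p_i\E[X_i]=0$ for all $i$, so that all three quantities are positive.

\begin{definition}
The \textbf{competitive ratios} of an instance $\Inst$ are
\[
\alpha(\Inst):=\frac{\dm(\Inst)}{\va(\Inst)},\qquad
\beta(\Inst):=\frac{\va(\Inst)}{\opt(\Inst)},\qquad
\gamma(\Inst):=\frac{\dm(\Inst)}{\opt(\Inst)}.
\]
\end{definition}

\section{Worst-Case Competitive Ratios}\label{sec:main}

In this section we prove the main theorem of~\cite{MGGP}.

\begin{theorem}\label{thm:main}
Every $\pida$ instance $\Inst$ satisfies
\[
\beta(\Inst)\ge\gamma(\Inst)\ge\frac1{d+2}\qquad\text{and}\qquad\alpha(\Inst)\ge\frac12.
\]
For every delay distribution of mean $d$, the infima of $\beta$, $\gamma$, and $\alpha$ over all instances with that delay distribution are $1/(d+2)$, $1/(d+2)$, and $1/2$, respectively.
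\end{theorem}

We will show more precisely that, over instances with $n$ options, the infima of $\beta$ and $\gamma$ both equal $1/c_n$, where
\[
c_n:=\E[\min(D+2,n)].
\]
By monotone convergence $c_n$ increases to $d+2$, so this gives the claims on $\beta$ and $\gamma$. The two extreme regimes are also covered exactly: $c_n=2$ when $D=0$ and $n\ge2$, and $c_n=n$ when $D\ge n-1$, that is, when only one selection is possible.

Section~\ref{sec:prophet} treats $\beta$ and $\gamma$, and Section~\ref{sec:va} treats $\alpha$.

\subsection{Decision-makers versus Prophet}\label{sec:prophet}

As $\beta(\Inst)\ge\gamma(\Inst)$, one lower bound serves for both ratios.

\begin{proposition}\label{prop:prophet}
Every instance $\Inst$ with $n$ options satisfies $\opt(\Inst)\le c_n\cdot\dm(\Inst)$.
\end{proposition}

\begin{proof}
Using $V_{i+1}\ge Z_i\ge0$ in \eqref{eq:V}, and then the independence of $A_i$ and $X_i$,
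\begin{equation}\label{eq:excess}
V_i\ge\E[\max(Z_i,S_i)]=Z_i+p_i\E[(X_i-Z_i)^+]=Z_i+\E[(A_iX_i-Z_i)^+].
\end{equation}
Since $Z_i\le Z_1$ for all $i$, we have $\max_iA_iX_i\le Z_1+\sum_{i=1}^n(A_iX_i-Z_i)^+$. Taking expectations and applying \eqref{eq:excess},
\[
\opt(\Inst)\le Z_1+\sum_{i=1}^n(V_i-Z_i)
=V_1+\E\Bigl[\sum_{i=2}^n(V_i-V_{i+D+1})\Bigr]
=\E[V_1+\dots+V_{D+2}],
\]
where the sum telescopes because $V_i=0$ for $i>n$. The last expression has at most $\min(D+2,n)$ non-zero terms, each at most $V_1$.
\end{proof}

For tightness, we make the expected reward of each selection equal to the probability that its delay outlasts the horizon. This can happen only once in a game, so the decision-makers earn at most $1$. The prophet, who never waits, collects nearly the sum of these probabilities.

\begin{proposition}\label{prop:tight}
For every delay distribution, $n\ge1$, and $\varepsilon\in(0,1)$, there is an instance $\Inst$ with $n$ options such that $\dm(\Inst)=\va(\Inst)=1$ and $\opt(\Inst)\ge(1-\varepsilon)^{n-1}c_n$.
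\end{proposition}

\begin{proof}
Let $q_i:=\Prob(i+D\ge n)$, and take
\[
X_1=1,\quad p_1=1,\qquad\text{and}\qquad X_i=q_i/\varepsilon,\quad p_i=\varepsilon\quad\text{for }2\le i\le n.
\]
Let $i\ge2$ and suppose that $V_j\le1$ for all $j>i$. Then $Z_i\le\Prob(i+D+1\le n)=1-q_i$, so $S_i\le q_i+Z_i\le1$ and $V_i\le1$. By backward induction $V_2\le1$, and $S_1=1$ gives $V_1=1$. The values are deterministic, hence $\va(\Inst)=\dm(\Inst)=1$.

The prophet earns $1$ if none of the options $2,\dots,n$ accepts, and at least $q_i/\varepsilon$ if $i$ is the only one of them that accepts. These disjoint events have probabilities $(1-\varepsilon)^{n-1}$ and $\varepsilon(1-\varepsilon)^{n-2}$, so
\[
\frac{\opt(\Inst)}{(1-\varepsilon)^{n-1}}\ge1+\sum_{i=2}^nq_i=\sum_{m=1}^n\Prob(D+2\ge m)=c_n.\qedhere
\]
\end{proof}

Letting $\varepsilon\to0$ shows that both infima equal $1/c_n$, as claimed.

\subsection{$\dm$ versus $\va$}\label{sec:va}

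Let $G_i:=(S_i-V_{i+1})^+$ be what the $\dm$ gains, at option $i$, by having the right to select it. We show that on every realization of the values, the $\va$ exceeds $V_1$ by at most the sum of these gains. (Their means are the quantities $p_im_i$ that appear in~\cite{MGGP} after the reduction to long shots.)

\begin{proposition}\label{prop:va}
Every instance $\Inst$ satisfies $\va(\Inst)\le2\,\dm(\Inst)$. For every delay distribution, the constant $2$ is best possible.
\end{proposition}

\begin{proof}
Put $R_i:=G_i+\dots+G_n$, with $R_i=0$ for $i>n$. We claim that, for every realization of the values,
\[
W_i\le V_i+R_i\qquad\text{for all }i\ge1.
\]
This is clear for $i>n$. If it holds for all $j>i$, then $W_j\le V_j+R_{i+1}$ for all $j>i$, since the gains are non-negative. Substituting into \eqref{eq:W},
\[
W_i\le\max(V_{i+1},S_i)+R_{i+1}=V_{i+1}+G_i+R_{i+1}\le V_i+R_i,
\]
which proves the claim. By \eqref{eq:V}, $\E[G_i]=V_i-V_{i+1}$. Hence $\E[R_1]=V_1$ and $\va(\Inst)=\E[W_1]\le2V_1$.

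For tightness we use the classical example: $n=2$, $p_1=p_2=1$, $X_1=1$, and $X_2=\ber(\varepsilon)/\varepsilon$. Delays play no role in it, $\dm(\Inst)=1$, and $\va(\Inst)=\E[\max(X_1,X_2)]=2-\varepsilon$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Non-Identically Distributed Delays}\label{sec:hetero}

Suppose now that each $D_i$ has its own law, so that $D$ is replaced by $D_i$ in \eqref{eq:V} and \eqref{eq:W}. For this case, \cite[Remark~1]{MGGP} gives a lower bound on $\gamma$ by stochastic domination and leaves tightness open. Define
\[
q_{ij}:=\Prob(i+D_i\ge j)\quad\text{for }i\le j,\qquad
C:=\max_{1\le k\le j\le n}\Bigl(1+\sum_{i\in[j]\setminus\{k\}}q_{ij}\Bigr).
\]

\begin{theorem}\label{thm:hetero}
Fix $n\ge2$ and the laws of $D_1,\dots,D_n$. Over all values and acceptance probabilities, the infima of $\beta$ and $\gamma$ equal $1/C$, and the infimum of $\alpha$ equals $1/2$.
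\end{theorem}

\begin{proof}
The proof of Proposition~\ref{prop:va} applies unchanged, after padding its example with options of value $0$.

Inequality \eqref{eq:excess} also still holds. Choosing $k$ to maximize $Z_k$ and using $Z_k$ in place of $Z_1$ in Proposition~\ref{prop:prophet}, we get
\[
\opt(\Inst)\le V_k+\sum_{i\in[n]\setminus\{k\}}(V_i-Z_i).
\]
As in~\cite{MGGP}, expand in the increments $\Delta_j:=V_j-V_{j+1}\ge0$:
\[
V_k=\sum_{j=k}^n\Delta_j,\qquad V_i-Z_i=\E\Bigl[\sum_{j=i}^{i+D_i}\Delta_j\Bigr]=\sum_{j=i}^nq_{ij}\Delta_j.
\]
The coefficient of $\Delta_j$ in our bound is $1+\sum_{i\in[j]\setminus\{k\}}q_{ij}$ if $j\ge k$. If $j<k$, it is $1+\sum_{i\in[j]\setminus\{j\}}q_{ij}$, because $q_{jj}=1$. Both are at most $C$, so $\opt(\Inst)\le C\sum_j\Delta_j=CV_1$.

For tightness, let $(k,j)$ attain $C$. Take $X_k=p_k=1$, take $X_i=q_{ij}/\varepsilon$ and $p_i=\varepsilon$ for $i\in[j]\setminus\{k\}$, and take $X_i=0$ for $i>j$. Then $V_i=0$ for $i>j$. For $i\le j$, the induction of Proposition~\ref{prop:tight} gives $Z_i\le1-q_{ij}$ and $V_i\le1$, and $S_k=1$ gives $\va(\Inst)=\dm(\Inst)=1$. Counting only the events on which at most one option of $[j]\setminus\{k\}$ accepts gives $\opt(\Inst)\ge(1-\varepsilon)^{j-1}C$. Let $\varepsilon\to0$.
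\end{proof}

\section{Conclusions}

All three worst-case ratios of the $\pida$ model follow from the recursion for $V_i$. The prophet earns at most $\E[V_1+\dots+V_{D+2}]$, and this bound is approached when $V_1,\dots,V_n$ are nearly equal and the risky options rarely accept. The $\va$ earns at most $V_1$ plus a sum of gains whose expectation is again $V_1$.
\medskip

\noindent\textbf{Future work.} Our hard instances rely on values that change with the position of the option. They do not determine the worst-case ratios for identically distributed rewards, a question raised in~\cite{MGGP}. It would also be interesting to know which policies simpler than the dynamic program achieve the ratio $1/c_n$.

\end{document}
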